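# Collective oscillations coexist with chaos near onset in large rank-one networks with adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a deterministic random rate network can sustain a population rhythm and microscopic chaos together in the limit of infinitely many neurons. The network has Gaussian random connectivity, a rank-one structured component and firing-rate-driven adaptation. We work near the point where the random bulk and the coherent mode destabilize the silent state simultaneously. The adaptation parameters lie in an explicit range that excludes one resonance, and the initial data are small and random. Four regimes meet at this point: quiescent, synchronous regular, asynchronous irregular and synchronous irregular. In terms of normalized distances $p$ and $q$ from the two instabilities, the last regime occupies the wedge $2p/3<q<p$. We determine the amplitude of the rhythm and the two-time correlation function to leading order, uniformly over all late times. In both irregular regimes we also obtain the positive Lyapunov exponent. We assume neither stationarity nor a closure of the mean-field equations.

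## I. Introduction

Cortical populations often oscillate while their individual neurons fire irregularly [1,2]. In sparse spiking networks, Brunel [3] placed this synchronous irregular state in a phase diagram that classifies activity by synchrony and by regularity. Random rate networks give a simpler account of irregularity through deterministic chaos [4], and low-rank connectivity gives them population modes [5]. It is less clear that they can support both behaviors at once, because a rhythm lowers the neuronal gain on which chaos depends.

The evidence points in both directions. Rajan, Abbott, and Sompolinsky [6] showed that periodic input can suppress chaos. Martorell et al. [7] asked whether a self-generated rhythm can coexist with chaos in an excitatory-inhibitory rate network, and found that its onset removes the chaos. Oscillating chaotic states have been reported in other architectures [8,9]. For adapting neurons, Beiran and Ostojic [10] located both linear instabilities, and Muscinelli, Gerstner, and Schwalger [11] described the resonant chaos of the bulk. Zheng, Miller, and Fiete [12] combined adaptation with rank-one structure and asked whether so simple a network has a phase structure like Brunel's. Their simulations show a limit cycle accompanied by chaotic fluctuations. Their theory treats fluctuations around fixed points by an approximate closure, and the coherent oscillations that these fluctuations drive vanish as the network grows. Rigorous mean-field limits [13,14] hold on bounded time intervals and do not say which state is selected.

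Here we solve the long-time mean-field dynamics of the model of Ref. [12] near the intersection of its two instability lines. All four combinations of synchrony and irregularity occur, and we find the limiting slopes of their boundaries. To our knowledge this is the first proof that a self-generated macroscopic rhythm and a positive Lyapunov exponent persist together in the mean-field limit of a random rate network.

The mechanism is a competition for gain. The rhythm of a rank-one network is a standing wave, so it lowers the gain most at its own peaks. It therefore inhibits itself $3/2$ times as strongly as it inhibits the bulk, which resonates at a different frequency. This leaves room for coexistence. To show that the bulk activity is chaotic we go one order further, to a nonlinear heat equation for the envelope of its correlation function. The hyperbolic secant that solves this equation, and the associated Schrödinger operator, are familiar from the stationary theory of networks without adaptation [4,15,16]. We prove that the dynamics selects this envelope and keeps it for all time in the presence of the rhythm.

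## II. Model

Following Ref. [12], we consider $N$ neurons with rates $\phi_i=\tanh x_i$ and dynamics

$$\dot x_i=-x_i-a_i+\sum_jJ_{ij}\phi_j,\qquad \tau\dot a_i=-a_i+\beta\phi_i,\tag{1}$$

$$J_{ij}=gW_{ij}/\sqrt N+m_in_j/N.\tag{2}$$

The $W_{ij}$ are independent standard Gaussians. The pairs $(m_i,n_i)$ are i.i.d. centered Gaussian vectors, independent of $W$. We normalize $\mathbb E m^2=1$ and write $\lambda=\mathbb E[mn]$. The initial state is

$$x_i(0)=\sqrt\epsilon\,(\alpha_1m_i+\alpha_2\zeta_i),\qquad a_i(0)=0,\tag{3}$$

with fixed $\alpha_1,\alpha_2\ne0$ and further independent standard Gaussians $\zeta_i$.

Let $\delta\phi_i(t)$ be the linear response of the rates to an independent standard Gaussian perturbation of $x(0)$. Our observables are the limits in probability

$$\begin{gathered}\kappa(t)=\lim_N\frac1N\sum_in_i\phi_i(t),\qquad C(t,s)=\lim_N\frac1N\sum_i\phi_i(t)\phi_i(s),\\ K(t,s)=\lim_N\frac1N\sum_i\delta\phi_i(t)\,\delta\phi_i(s),\end{gathered}\tag{4}$$

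which exist by Proposition 1 below. We put $Q(t)=C(t,t)$. The lower and upper Lyapunov exponents are

$$\Lambda_-=\liminf_{t\to\infty}\frac{\log K(t,t)}{2t},\qquad \Lambda_+=\limsup_{t\to\infty}\frac{\log K(t,t)}{2t}.\tag{5}$$

The linearized neuron is described by the transfer functions

$$D(\sigma)=1+\sigma+\frac{\beta}{1+\tau\sigma},\qquad G=\frac1D,\qquad M=(1+\sigma)G.\tag{6}$$

We also write $G$ and $M$ for the corresponding causal filters. For $\beta\tau>1$, define $\lambda_H$ and the frequencies $0<\omega_H<\omega_*$ by

$$\lambda_H=1+1/\tau,\qquad 1+\tau^2\omega_H^2=\tau\beta,\qquad 1+\tau^2\omega_*^2=\tau\sqrt{\beta(\beta+2\lambda_H)}.\tag{7}$$

Since $D(i\omega_H)=\lambda_H$, the coherent mode of the silent state has a Hopf instability at $\lambda=\lambda_H$. The function

$$|D(i\omega)|^2=1+\omega^2-\frac{2\beta}\tau+\frac{\beta(\beta+2\lambda_H)}{1+\tau^2\omega^2}$$

is strictly convex in $\omega^2$ and is smallest at $\pm\omega_*$. The bulk therefore becomes unstable at $g_c=|D(i\omega_*)|<\lambda_H$. These are the thresholds of Refs. [10,11].

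We need three positive constants:

$$d=\frac{D'(i\omega_*)}{D(i\omega_*)},\qquad \mu=\partial_\omega^2\log|D(i\omega)|\big|_{\omega_*},\qquad \chi=\operatorname{Re}M(i\omega_*).\tag{8}$$

The nondegenerate minimum makes $d$ real and $\mu>0$. Hopf's boundary lemma for $\log|G|$ in the right half-plane gives $d>0$. Finally, $\chi>0$ because $D(i\omega_*)$ has positive real and imaginary parts.

Throughout, $\beta$ and $\tau$ are fixed and satisfy

$$\tau>2,\qquad 1<\beta\tau\le(\tau-1)^2,\qquad \omega_*\ne3\omega_H.\tag{9}$$

The values $\tau=30$, $\beta=1.4$ from Ref. [12] qualify, with $\omega_H\approx0.213$ and $\omega_*\approx0.269$. We approach the double instability along

$$\lambda=\lambda_H(1+\epsilon p),\qquad g=g_c(1+\epsilon\chi q).\tag{10}$$

## III. Dynamical regimes

We now state the main result. Each of four open sectors in the $(p,q)$ plane is assigned a coherent power $P_\infty$ and an incoherent power $R_\infty$.

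| Regime | Sector | $P_\infty$ | $R_\infty$ |
|---|---|---|---|
| Quiescent | $p<0,\ q<0$ | $0$ | $0$ |
| Synchronous regular | $p>0,\ q<2p/3$ | $2p/3$ | $0$ |
| Synchronous irregular | $2p/3<q<p$ | $2(p-q)$ | $3q-2p$ |
| Asynchronous irregular | $q>\max(p,0)$ | $0$ | $q$ |

Set

$$\Gamma=\frac{|M(i\omega_*)|^2R_\infty^2}{4d},\qquad \nu=\sqrt{d\Gamma/\mu}.\tag{11}$$

**Theorem.** *Assume (3), (9) and (10), with $(p,q)$ fixed in one of the four sectors. For every $\delta>0$ there are $\epsilon_0,T_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. There are phases with $\dot\psi_H=\omega_H+O(\epsilon)$ and $\dot\psi_*=\omega_*+O(\epsilon)$ such that, for all $t,s\ge T_0\epsilon^{-2}$,*

$$\Big|\frac{\kappa(t)}{\sqrt\epsilon}-\sqrt{2(\lambda_H^2-g_c^2)P_\infty}\,\cos\psi_H(t)\Big|\le\delta,\tag{12}$$

$$\Big|\frac{C(t,s)}\epsilon-2P_\infty\cos\psi_H(t)\cos\psi_H(s)-R_\infty\frac{\cos(\psi_*(t)-\psi_*(s))}{\cosh(\epsilon\nu(t-s))}\Big|\le\delta.\tag{13}$$

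*If $R_\infty=0$, then $\Lambda_+\le-c\epsilon$ for a constant $c>0$. If $R_\infty>0$, then*

$$\big|\Lambda_\pm/\epsilon^2-\tfrac32\Gamma\big|\le\delta.\tag{14}$$

In the wedge $2p/3<q<p$, the population oscillates forever near frequency $\omega_H$. The remaining activity fluctuates near the higher frequency $\omega_*$ and decorrelates in a time of order $1/\epsilon$. Perturbations grow exponentially. At fixed $q>0$, increasing the structured coupling creates the rhythm at $p=q$ and extinguishes the chaos only at $p=3q/2$.

The proof first separates coherent from incoherent activity (Sec. IV) and describes propagation through the bulk (Sec. V). The two powers settle on the timescale $\epsilon^{-1}$ (Sec. VI). The envelope (Sec. VII) and the Lyapunov exponent (Sec. VIII) are decided on the timescale $\epsilon^{-2}$.

Below, limits are taken along arbitrary sequences $\epsilon\to0$, and times may depend on $\epsilon$. Uniform statements follow by extracting subsequences. The letters $c,c'$ denote small and large positive constants, and $\lesssim$ is inequality up to a constant. A causal kernel is *local* if it is $O(e^{-c(t-s)})$. For such kernels, $O(\epsilon^j)$ means $O(\epsilon^je^{-c(t-s)})$.

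## IV. Mean-field theory

### A. Effective neuron

This subsection derives exact equations for the coherent and incoherent parts of the activity.

**Proposition 1.** *The limits (4) exist, uniformly on bounded time intervals. They are generated by a single neuron with initial data (3) and dynamics*

$$\dot x=-x-a+h,\qquad \tau\dot a=-a+\beta\phi,\qquad h=\kappa m+g\eta.\tag{15}$$

*Here $\eta$ is a centered Gaussian process independent of $(m,\zeta)$, with covariance $C=\mathbb E[\phi\otimes\phi]$, and $\kappa=\lambda\mathbb E[m\phi]$. With $\mathcal S(t,s)=\delta\phi(t)/\delta h(s)$,*

$$K=K_0+g^2\mathbb E[\mathcal SK\mathcal S^\top],\qquad K_0=\mathbb E[\mathcal S(\cdot,0)\otimes\mathcal S(\cdot,0)].\tag{16}$$

The proof is standard and is given in Appendix A. Put

$$S=\mathbb E\mathcal S,\qquad A=gS,\qquad k=\kappa/\lambda,\qquad f=\sqrt\epsilon\,S(\cdot,0).$$

By Gaussian integration by parts, the projection of $\phi$ on the linear span of $(m,\zeta,\eta)$ is $Sh+S(\cdot,0)x(0)$. Let $\Xi$ be the covariance of the orthogonal remainder. Then

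$$k=\lambda Sk+\alpha_1f,\qquad C=k\otimes k+\alpha_2^2f\otimes f+ACA^\top+\Xi.$$

Let $b=g/\lambda<1$, and define

$$Y=\sqrt{1-b^2}\,(1-bA)^{-1}k,\qquad f_1=\alpha_1(1-bA)^{-1}f.$$

Applying $1-bA$ verifies that $Y=\sqrt{1-b^2}\,k+bAY$ and $bf_1=bk-\sqrt{1-b^2}\,AY$. Thus $(Y,bf_1)$ is an orthogonal transform of $(k,AY)$. With $C_\perp=C-Y\otimes Y$, it follows that

$$Y=\lambda SY+\sqrt{1-b^2}\,f_1,\qquad k=\sqrt{1-b^2}\,Y+b^2f_1,\tag{17}$$

$$C_\perp=AC_\perp A^\top+\Xi_0+\Xi,\qquad \Xi_0=\alpha_2^2f\otimes f+b^2f_1\otimes f_1.\tag{18}$$

Iterating the Volterra equation (18) shows that $C_\perp$ is positive semidefinite. We define the incoherent power by $R(t)=C_\perp(t,t)/\epsilon$, so that $Q=Y^2+\epsilon R$. Equation (16) has the same form as (18):

$$K=AKA^\top+K_0+\tilde\Xi,\qquad \tilde\Xi=g^2\mathbb E[(\mathcal S-S)K(\mathcal S-S)^\top].\tag{19}$$

### B. Small-amplitude expansion

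We next expand these kernels under the hypothesis

$$Q\le L\epsilon\quad\text{on }[0,t_1],\tag{H}$$

which will eventually be proved with $t_1=\infty$. Constants may depend on $L$, but not on $\epsilon$ or $t_1$. The symbol $\circ$ denotes the pointwise product of kernels, and $Q$ acts by multiplication.

**Lemma 2.** *Under (H), $\mathcal S$ is local with a deterministic bound, and*

$$S=G-MQG+O(\epsilon^2),\tag{20}$$

$$\Xi=\tfrac23MC^{\circ3}M^\top+O(\epsilon^4),\tag{21}$$

$$\tilde\Xi=2g^2M\big[C^{\circ2}\circ(GKG^\top)\big]M^\top+O(\epsilon^3K^\sharp).\tag{22}$$

*The last two errors are pointwise, and $K^\sharp(t,s)=\int_0^t\!\int_0^se^{-c(t-t'+s-s')}|K(t',s')|\,ds'dt'$.*

*Proof.* Consider $\dot\xi=-\xi-\alpha$, $\tau\dot\alpha=-\alpha+\beta u(t)\xi$ with arbitrary $u(t)\in[0,1]$. Put $\nu_0=1-1/\tau$ and $y=\nu_0\xi+\alpha$. Then, by (9),

$$\Big(\frac12\frac d{dt}+\frac1\tau\Big)(y^2+\alpha^2)=-\nu_0y^2+\frac{\beta u}{\tau\nu_0}(y^2-\alpha^2)\le0.$$

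Taking $u=1-\phi^2$ shows that $\mathcal S$ and $\mathcal S_x=\delta x/\delta h$ are local. Taking $u=\tanh x/x$ shows that $x(t)=O(\sqrt\epsilon)$ in every moment norm, because $h$ is Gaussian with variance $O(\epsilon)$.

Let $X=Gh+G(\cdot,0)x(0)$, which is Gaussian. Eliminating $a$ from (15) gives $\phi=X-M(x-\phi)$, and $M$ is the identity plus a local kernel. Hence $\phi=X-\frac13MX^3+O(\epsilon^{5/2})$ in every moment norm. The variable $X^3-3\mathbb E[X^2]X$ has covariance $6C^{\circ3}+O(\epsilon^4)$, which proves (21).

Differentiating the exact identity for $\phi$ gives $\mathcal S=G-M\phi^2\mathcal S_x$, while $\mathcal S_x=\mathcal S+\phi^2\mathcal S_x$. Thus $\mathcal S=G-M\phi^2G+O(\epsilon^2)$ in every moment norm. Its mean gives (20). Its covariance gives (22), since $\operatorname{Cov}(\phi(t)^2,\phi(s)^2)=2C(t,s)^2+O(\epsilon^3)$. ∎

## V. Propagation through the random bulk

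This section inverts the linear part of (18) and (19). Repeated passage through the bulk selects a carrier wave $\Phi$ and makes its envelope diffuse in the time lag.

Fix $\Omega\ge0$ and put $\rho=e^{-\Omega d\epsilon^2}$. Let $\Pi(t,s;t',s')$ be the kernel of the map $H\mapsto\sum_{j\ge1}\rho^{2j}A^jH(A^j)^\top$. We write

$$l=(t-t')+(s-s'),\qquad \Delta=(t-t')-(s-s'),\qquad I(t,s)=\int_s^t(Q-\epsilon q).$$

**Lemma 3.** *Assume (H), with $\epsilon$ small. Then $(1-bA)^{-1}-1$ is local. There is a function $\Phi=|\Phi|e^{i\psi_*}$, whose definition does not involve $t_1$, with $\Phi(0)=1$, $\dot\Phi/\Phi=i\omega_*+O(\epsilon)$ and*

$$\log|\Phi(t)/\Phi(s)|=-(\chi/d)I(t,s)+O(\epsilon+\epsilon^2(t-s)).\tag{23}$$

*Put $\mathcal E=\Phi(t)\bar\Phi(s)/[\Phi(t')\bar\Phi(s')]$. Then*

$$|\Pi|\lesssim\frac{|\mathcal E|}{\sqrt{1+l}}\exp\Big(-\frac{c\Delta^2}l+(c'-\Omega)\epsilon^2l\Big),\tag{24}$$

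*where the prefactor is independent of $L$ and $c'$ is independent of $\Omega$. Suppose that $l\to\infty$, $l=O(\epsilon^{-2})$, $\Delta=O(\sqrt l)$, and that $I(t,t')$ and $I(s,s')$ are $o(\sqrt l)$. Then*

$$\Pi=\frac{2\operatorname{Re}\mathcal E+o(|\mathcal E|)}{\sqrt{2\pi\mu dl}}\exp\Big(-\frac{d\Delta^2}{2\mu l}-\Omega\epsilon^2l\Big).\tag{25}$$

The proof is in Appendix B. In applying (24) we use

$$2|\mathcal E|\le|\Phi(t)/\Phi(t')|^2+|\Phi(s)/\Phi(s')|^2$$

and, in each term, integrate the Gaussian factor over the other variable. We have $\Xi_0=O(\epsilon e^{-c(t+s)})$ and $\Xi=O(\epsilon^3)$. Taking $\Omega=0$ therefore gives

$$R(t)\lesssim\frac{|\Phi(t)|^2e^{c'\epsilon^2t}}{\sqrt{1+t}}+\epsilon^2\int_0^t\Big|\frac{\Phi(t)}{\Phi(t')}\Big|^2e^{c'\epsilon^2(t-t')}dt'.\tag{26}$$

The two terms come from $\Xi_0$ and $\Xi$. By (22) and the Cauchy–Schwarz inequality, $K(t,t)$ obeys the same bound with an extra factor $K(t',t')$ in the integral. Gronwall's inequality then gives

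$$K(t,t)\lesssim|\Phi(t)|^2e^{c'\epsilon^2t}/\sqrt{1+t}.\tag{27}$$

## VI. Coherent mode and phase diagram

### A. Competition for gain

We now derive the equations for the two powers. We call $R$ *slow* if its oscillation over intervals of length $\epsilon^{-1/2}$ tends to zero uniformly.

**Lemma 4.** *Assume (H). For $t\ge\epsilon^{-1/2}$,*

$$Y=\sqrt{2\epsilon P}\,(\cos\psi_H+O(\epsilon)),\qquad \dot\psi_H=\omega_H+O(\epsilon),\qquad \dot P=O(\epsilon P),$$

*and $P(\epsilon^{-1/2})\to P_0>0$. If $R$ is slow on an interval $[s,t]\subset[\epsilon^{-1/2},t_1]$ of length at most $1/\epsilon$, then*

$$\begin{aligned}\log\frac{P(t)}{P(s)}&=\lambda_H\epsilon\int_s^t\big(p-\tfrac32P-R\big)+o(1),\\ \log\frac{|\Phi(t)|^2}{|\Phi(s)|^2}&=\frac{2\chi}d\epsilon\int_s^t(q-P-R)+o(1).\end{aligned}\tag{28}$$

*Proof.* Since $D(\sigma)-\lambda_H=\tau(\sigma^2+\omega_H^2)/(1+\tau\sigma)$, the first equation in (17) is equivalent to

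$$Y=F+2\operatorname{Re}w,\qquad \dot w=i\omega_Hw+\ell F,\qquad w(0)=0,$$

where

$$F=(\lambda S-\lambda_HG)Y+\sqrt{1-b^2}\,f_1,\qquad \ell=\frac{\lambda_H}2\Big(1-\frac i{\tau\omega_H}\Big).$$

By a Neumann series, $F$ is a local $O(\epsilon)$ kernel applied to $\operatorname{Re}w$, plus $O(\sqrt\epsilon e^{-ct})$. The limit of $f_1/\sqrt\epsilon$ has Laplace transform $\alpha_1\lambda_H/(\lambda_H^2-g_c^2)\ne0$ at $i\omega_H$. For $t\le\epsilon^{-1/2}$ it follows that

$$w=\sqrt\epsilon\,e^{i\omega_Ht}\big(w_0+O(e^{-ct}+\sqrt\epsilon)\big),\qquad w_0\ne0.$$

Afterwards, as long as $|\dot w/w-i\omega_H|\le\sqrt\epsilon$, locality gives $F=O(\epsilon|w|)$. This improves the assumed bound, so it holds up to $t_1$. Define $P$ and $\psi_H$ by $w=\sqrt{\epsilon P/2}\,e^{i\psi_H}$.

Equation (20) now gives $F=\epsilon pY-M(Y^3+\epsilon RY)+O(\epsilon^2|w|)$. The component of $(2\operatorname{Re}w)^3$ at frequency $\omega_H$ is $3|w|^2w=\frac32\epsilon Pw$. Over a block of length $\epsilon^{-1/2}$, the average of $F/w$ is therefore

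$$\epsilon\big[p-M(i\omega_H)(\tfrac32P+R)+o(1)\big].$$

Since $\operatorname{Re}\ell=\operatorname{Re}[\ell M(i\omega_H)]=\lambda_H/2$, this proves the first equation in (28). The block average of $Q$ is $\epsilon(P+R+o(1))$, so (23) proves the second. ∎

The estimate for $w$ and (26) also show that $Q\le L_0\epsilon$ on $[0,\epsilon^{-1/2}]$, with $L_0$ independent of $L$ for small $\epsilon$. We fix $L>L_0+10(1+P_0+|p|+|q|)$.

### B. Regular regimes

Suppose that $R_\infty=0$. Stop at the first time $t_1$ at which either $Q=L\epsilon$, or $t\ge\epsilon^{-1/2}$ and $R\ge\epsilon^{1/8}$. Between $\epsilon^{-1/2}$ and $t_1$, $R$ is slow and the first equation in (28) is logistic. Hence $P\le\max(P_0,p)+1$. Moreover, $P$ enters any fixed neighborhood of $P_\infty$ in time $O(1/\epsilon)$ and stays there.

Since $q<P_\infty$, the second equation gives $|\Phi(t)/\Phi(s)|\lesssim e^{-c\epsilon(t-s)}$. Then (26) gives $R\lesssim(1+t)^{-1/2}+\epsilon$. Neither stopping condition can be reached, so $t_1=\infty$. Equations (17) and (27) now prove the Theorem when $R_\infty=0$.

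### C. Growth of incoherent activity

From here on, $R_\infty>0$. When $R$ is proportional to $|\Phi|^2$, (28) is a Lotka–Volterra system. We use its classical Lyapunov function [17],

$$V=\frac{P-P_\infty\log P}{\lambda_H}+\frac d{2\chi}(R-R_\infty\log R).$$

**Lemma 5.** *Assume (H), and let $[t',t'']\subset[\epsilon^{-1/2},t_1]$. Suppose that $V(t')$ is bounded and that $\log(R/|\Phi|^2)$ changes by $o(1)$ over subintervals of length at most $1/\epsilon$. Then $V\le V(t')+1$ on $[t',t'']$. If also $\epsilon(t''-t')\to\infty$, then $(P,R)(t'')\to(P_\infty,R_\infty)$.*

*Proof.* Here $R$ is slow, and (28) holds with $R$ in place of $|\Phi|^2$. At $(P_\infty,R_\infty)$, each growth rate is nonpositive, and it vanishes if the corresponding power is positive. The increment of $V$ over a time at most $1/\epsilon$ is therefore at most

$$-\epsilon\int\Big[\tfrac12(P-P_\infty)^2+(P+R-P_\infty-R_\infty)^2\Big]+o(1).$$

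By (28), the powers are equicontinuous in $\epsilon t$ up to $o(1)$. Whenever $V$ exceeds its infimum by a fixed amount, it thus falls by a fixed amount in the next time $1/\epsilon$. It never rises by more than $o(1)$ during such a step. Its sublevel sets shrink to $(P_\infty,R_\infty)$, which proves both claims. ∎

**Lemma 6.** *Let $t_0=\epsilon^{-3/2}\le t_2=o(\epsilon^{-2})$. On $[0,t_2]$, (H) holds strictly, $|\Phi|\gtrsim1$, and $\epsilon\int_0^{t_2}|\Phi|^{-2}\lesssim1$. For a constant $c_0>0$,*

$$R(t)=(c_0+o(1))\,|\Phi(t)|^2/\sqrt t,\qquad \epsilon^{-1/2}\le t\le t_2.\tag{29}$$

*Moreover, $(P,R)\to(P_\infty,R_\infty)$ uniformly on $[t_0,t_2]$.*

*Proof.* Stop if $Q$ reaches $L\epsilon$ or if $\epsilon\int_0^t|\Phi|^{-2}$ reaches a large constant $L_1$. Before then, $I(t,t')=O(\epsilon t)=o(\sqrt t)$. Equation (25) and dominated convergence show that $\Xi_0$ contributes the right side of (29), with

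$$c_0=\frac1{\sqrt{\pi\mu d}}\lim_{\epsilon\to0}\frac1\epsilon\iint\Xi_0(t,s)e^{-i\omega_*(t-s)}\,dt\,ds\ \ge\ \frac{\alpha_2^2}{g_c^2\sqrt{\pi\mu d}}.$$

The contribution of $\Xi$ is $O(L_1\epsilon|\Phi|^2)$, which is negligible. Thus (29) holds and $R$ is slow. Equation (28) gives $P\le\max(P_0,p)+1$ and $R\le q+1$, so $Q<L\epsilon$.

Choose $r_0>0$ with $3r_0<q-\frac23\max(p,0)$. While $R\le r_0$, we have $P\le\frac23\max(p,0)+r_0$ after a time $O(1/\epsilon)$, and hence $|\Phi|\gtrsim e^{c\epsilon t}$. So $R$ reaches $r_0$ at a time $t'=O(\epsilon^{-1}\log\epsilon^{-1})$, and (29) forces $\epsilon t'\to\infty$. If $P_\infty>0$, then $p>r_0$, so $P$ stays bounded below until $t'$.

Lemma 5 applies from $t'$ onward. It gives the convergence of the powers, and $R\gtrsim1$, so $|\Phi|^{-2}\lesssim t^{-1/2}$ after $t'$. Altogether, $\epsilon\int_0^t|\Phi|^{-2}\lesssim1+\epsilon\sqrt t$ with a constant independent of $L_1$. For large $L_1$ the argument is never stopped. ∎

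## VII. Self-consistent fluctuation envelope

### A. Envelope equation

The source $\Xi$ becomes significant at times of order $\epsilon^{-2}$. We will show that its effect is described by

$$\partial_TB=\partial_r^2B+2|U|^2B,\qquad U(T,r)=B(T,r)/B(T,0),\tag{30}$$

for complex $B$ with $B(T,-r)=\overline{B(T,r)}$ and $|B|\le B(T,0)$. Appendix C proves the following.

**Lemma 7.** *(a) Equation (30) has a unique mild solution $B^\circ$ with a unit point mass as initial datum and $B^\circ(T,0)=O(T^{-1/2})$ near $T=0$. It is positive, and $1\le\sqrt{4\pi T}\,B^\circ(T,0)\le e^{2T}$. As $T\to\infty$, $U^\circ\to\operatorname{sech}r$ uniformly, and $B^\circ(T+u,0)/B^\circ(T,0)\to e^u$ locally uniformly in $u$.*

*(b) There is $\delta_0>0$ such that any solution with $\|U-\operatorname{sech}\|_\infty\le\delta_0$ for all $T<0$ is a multiple of $e^T\operatorname{sech}r$.*

### B. Stopping time and compactness

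To reach infinite times, we assume rough bounds and then improve them. Fix $\delta_1<\min(\delta_0,\frac12)$, smaller than half of each positive member of $\{P_\infty,R_\infty\}$. Choose $T_1$ so that $\|U^\circ-\operatorname{sech}\|_\infty\le\delta_1/2$ for $T\ge T_1$. Put

$$\varpi=8P_\infty^2/R_\infty^2,\qquad \Theta(T)=e^{\varpi T}\sqrt{4\pi T}\,B^\circ(T,0).$$

By Lemma 7, the increments of $\log\Theta$ over intervals of length at most $\Gamma$ are bounded in modulus by a constant $L_2-1$.

Let $t_1$ be the supremum of the times up to which (H) and the following conditions hold.

- **(B1)** $|P-P_\infty|\le\delta_1$ and $|R-R_\infty|\le\delta_1$ for $t\ge t_0$.
- **(B2)** After $t_0$, $\log(|\Phi|^2/\sqrt t)$ changes by at most $L_2$ over any interval of length at most $\epsilon^{-2}$.
- **(B3)** For $t,s\ge T_1/(\Gamma\epsilon^2)$,
$$\Big|\frac{C_\perp(t,s)}{\epsilon R_\infty}-\frac{\cos(\psi_*(t)-\psi_*(s))}{\cosh(\epsilon\nu(t-s))}\Big|\le\delta_1.$$

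Lemma 6 gives $\liminf\epsilon^2t_1>0$. Together with (B1), (B2) and (23), it has three further consequences on $[0,t_1]$. First, $I(t,t')=O(\log\epsilon^{-1})$ when $t-t'=O(\epsilon^{-2})$. Second, $R\lesssim|\Phi|^2/\sqrt{1+t}\lesssim1$ when $t=O(\epsilon^{-2})$. Third, splitting the integral at $t_0$ gives, for a large constant $L_3$,

$$\epsilon^2\int_0^t|\Phi(t)/\Phi(t')|^2e^{-L_3\epsilon^2(t-t')}dt'\lesssim1.\tag{31}$$

Take base times $s_\epsilon\le t_\epsilon\le t_1$ with $\Gamma\epsilon^2s_\epsilon\to T_*\in(0,\infty]$. We consider *diagonal* pairs, with $s_\epsilon=t_\epsilon$, and *distant* pairs, with $\epsilon(t_\epsilon-s_\epsilon)\to\infty$. Introduce

$$T=\Gamma\epsilon^2(t-t_\epsilon),\qquad r=\nu\epsilon[(t-t_\epsilon)-(s-s_\epsilon)],\qquad \mathcal E_0=\frac{\Phi(t)\bar\Phi(s)}{|\Phi(t_\epsilon)\Phi(s_\epsilon)|}.$$

By (B2), $|\mathcal E_0|$ is bounded above and below on compact subsets of $\{T>-T_*\}$. By (31), the measures $|\mathcal E_0|^{-1}dT\,dr$ have bounded mass on bounded sets, including sets that meet $T=-T_*$.

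**Lemma 8.** *Let $H=AHA^\top+H_0+\epsilon^2F$ on $[0,t_1]^2$. Suppose that $H,F$ are real and uniformly bounded, and that $H_0=O(e^{-c(t+s)})$. Along a subsequence there is a continuous function $B$ with*

$$H=\operatorname{Re}[\mathcal E_0B(T,r)]+o(1),\qquad d\Gamma(\partial_T-\partial_r^2)B=\text{weak-}\lim 2F/\mathcal E_0,\tag{32}$$

*where the first relation is locally uniform in $T>-T_*$ and $r$. If $T_*<\infty$, then $B$ is the heat potential of this source on $T\ge-T_*$. For a diagonal pair one adds the potential of a point mass at $(-T_*,0)$, produced by $H_0$.*

*Proof.* Take $\Omega=0$ if $T_*<\infty$, and $\Omega>c'+L_3+1$ otherwise. Then

$$H=(1+\Pi)[\rho^2H_0+\epsilon^2F_\rho],\qquad F_\rho=\rho^2F+\epsilon^{-2}(1-\rho^2)H,$$

and $F_\rho$ is bounded. By (24), the contribution of $H_0$ vanishes unless the pair is diagonal and $T_*<\infty$. In that case (25) gives the point source, as in Lemma 6.

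For the other term, smoothly discard the regions $\epsilon^2l<\upsilon$, $\epsilon^2l>1/\upsilon$ and $\epsilon|\Delta|>1/\upsilon$. By (24) and (31), their contributions tend to zero with $\upsilon$, uniformly in small $\epsilon$. For the second region this follows from the damping if $T_*=\infty$. If $T_*<\infty$, it follows from $|\Delta|\ge l/2$, since $s-s'=O(\epsilon^{-2})$.

On the remaining region (25) applies. Since $\mu\nu^2=d\Gamma$, the measure $\epsilon^2\Pi\,dt'ds'$ is asymptotically

$$\frac{2\operatorname{Re}\mathcal E}{d\Gamma}\,\frac{e^{-(r-r')^2/4(T-T')}}{\sqrt{4\pi(T-T')}}\,e^{-2\Omega(T-T')/\Gamma}\,dT'dr'.$$

Extract a weak limit of the measures $2F_\rho\mathcal E_0^{-1}dT\,dr$ and let $\upsilon\to0$. This gives the representation of $H$, with $B$ a locally uniform limit of continuous functions.

Rapid oscillation of $\bar{\mathcal E}_0/\mathcal E_0$ shows that $2H/\mathcal E_0\to B$ weakly. The extra term in $F_\rho$ therefore contributes $2\Omega dB$ to the source, which cancels the damping. ∎

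### C. Identification of the limit

We apply Lemma 8 with $H=C_\perp/\epsilon$ and $F=\Xi/\epsilon^3$.

*The powers.* For a diagonal pair, $R=|\mathcal E_0|B(T,0)+o(1)$. By (B1), the continuous function $B(T,0)$ is positive. Hence $\log(R/|\Phi|^2)$ changes by $o(1)$ over times $1/\epsilon$. Lemmas 5 and 6 now give $(P,R)\to(P_\infty,R_\infty)$ uniformly on $[t_0,t_1]$. This improves (H) and (B1).

It also shows that $|\mathcal E_0|$ converges to a positive continuous function of $T$. For a distant pair we obtain this by treating each base time separately. With $U=\lim|\mathcal E_0|B/R_\infty$,

$$C(t,s)/\epsilon=2P_\infty\cos\psi_H(t)\cos\psi_H(s)+R_\infty\operatorname{Re}\big[Ue^{i(\psi_*(t)-\psi_*(s))}\big]+o(1).\tag{33}$$

The phase takes all values in every neighborhood of $(T,r)$, so bounds on $C_\perp$ pass to $U$. In particular, $|U|\le1$. For a diagonal pair, $U=B/B(T,0)$, and symmetry of $C_\perp$ gives $B(T,-r)=\overline{B(T,r)}$.

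*The source.* Insert (33) into (21) and average against $2/\mathcal E_0$ on squares of side $\epsilon^{-1/2}$. On these squares the phases are linear up to $o(1)$. Since $\omega_*>\omega_H$ and $\omega_*\ne3\omega_H$, only two terms survive. The cube of the incoherent part gives $\frac34R_\infty^2|U|^2B$. The term with two coherent factors gives $3P_\infty^2B$. Multiplying by $\frac23|M(i\omega_*)|^2$ and using (11), we obtain

$$\partial_TB=\partial_r^2B+(\varpi+2|U|^2)B.\tag{34}$$

When $T_*<\infty$, the source has no mass on $T=-T_*$. Indeed,

$$F=\tfrac23\epsilon^{-3}(MY^3)\otimes(MY^3)+O\big(\sqrt{R(t)R(s)}+\epsilon\big).$$

The first term has frequencies $\omega_H$ and $3\omega_H$, so it averages to zero against $1/\mathcal E_0$ at all times after $\epsilon^{-1/2}$. Earlier times have vanishing mass. Also, $\sqrt{R(t)R(s)}/|\mathcal E_0|\lesssim1+(\epsilon^2t)^{-1/2}+(\epsilon^2s)^{-1/2}$, which is uniformly integrable.

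*The four cases.*

1. Suppose that the pair is diagonal and $T_*<\infty$. Uniqueness in Lemma 7(a) gives $U=U^\circ(T+T_*,\cdot)$. The point source is the one that produced (29). Thus, for $t_0\le t=O(\epsilon^{-2})$,
$$|\Phi(t)|^2/\sqrt t=R_\infty/[c_0\Theta(\Gamma\epsilon^2t)]+o(1).\tag{35}$$

2. Suppose that the pair is distant and $T_*<\infty$. Then (34) has zero initial datum and $\|B(T)\|_\infty$ is integrable. Gronwall's inequality gives $U=0$.

3. Suppose that the pair is diagonal and $T_*=\infty$. By (B3), Lemma 7(b) applies to $e^{-\varpi T}B$. Hence $U=\operatorname{sech}r$ and $|\mathcal E_0|\to e^{-(1+\varpi)T}$.

4. Suppose that the pair is distant and $T_*=\infty$. Case 3, applied at both base times, turns (34) into $\partial_TU=\partial_r^2U+(2|U|^2-1)U$. By (B3), $|U|\le\delta_1<\frac12$ for all $T<0$. The supremum norm decays at rate at least $\frac12$ from arbitrarily early times, so $U=0$.

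Cases 1 and 3 improve the bound in (B2) to $L_2-1+o(1)$. The four cases together improve the bound in (B3) to $\delta_1/2+o(1)$. Every condition would therefore hold strictly at a finite $t_1$, contradicting continuity. So $t_1=\infty$ for small $\epsilon$.

Equation (12) follows from (17) and Lemma 4. Cases 3 and 4 cover all sequences with $\epsilon^2\min(t,s)\to\infty$, so (33) proves (13).

## VIII. Lyapunov exponent

It remains to determine the growth of $K$. On any interval $[0,t]$ where a multiple of $K$ is uniformly bounded, Lemma 8 applies to (19). Averaging (22) as above shows that the resulting envelope satisfies

$$\partial_T\tilde B=\partial_r^2\tilde B+(\varpi+4|U|^2)\tilde B+2U^2\overline{\tilde B}.\tag{36}$$

We use only diagonal pairs, for which $U$ is real and $|\tilde B|\le\tilde B(T,0)$. From now on we divide $\tilde B$ by $e^{\varpi T}$. Its real and imaginary parts then solve heat equations with potentials $6U^2$ and $2U^2$.

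First consider $t=O(\epsilon^{-2})$, and put $T=\Gamma\epsilon^2t$. By (27), $K$ is bounded and its source is uniformly integrable near $T=0$. So $\tilde B$ starts from a positive point mass and is positive. Since $(\partial_r^2+6\operatorname{sech}^2)\operatorname{sech}^2=4\operatorname{sech}^2$, Lemma 7(a) gives

$$\frac d{dT}\log\int\tilde B\operatorname{sech}^2r\,dr\to4\qquad(T\to\infty).$$

By (35), the limit of $K(t,t)$ is proportional to $\tilde B(T,0)/B^\circ(T,0)$. It therefore grows at least as fast as $e^{(3-o(1))T}$.

Call $t$ a *record* if it maximizes $e^{-2\Gamma\epsilon^2s}K(s,s)$ over $s\le t$. We have shown that, for any $T_2$ and all small $\epsilon$, there is a record with $\Gamma\epsilon^2t\ge T_2$.

Now let $t_\epsilon$ be records with $\epsilon^2t_\epsilon\to\infty$, and normalize $K(t_\epsilon,t_\epsilon)=1$. Put $K^*(t)=\max_{s\le t}K(s,s)$. The damped representation in Lemma 8, with (22) and (31), gives

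$$K^*(t)\lesssim1+\epsilon^2\int_{t_\epsilon}^tK^*\qquad\text{for }0\le\Gamma\epsilon^2(t-t_\epsilon)\le1.$$

So $K$ is bounded up to $T=1$ in the coordinates centered at $t_\epsilon$. The limit $\tilde B$ exists on $(-\infty,1]$, with $U=\operatorname{sech}r$. The record property and case 3 give $\|\tilde B(T)\|_\infty\le e^{3T}$ for $T\le0$.

The imaginary part grows at rate at most 2, so this bound forces it to vanish. On bounded uniformly continuous functions, the semigroup of $\partial_r^2+6\operatorname{sech}^2r$ is a compact perturbation of the heat semigroup. The positive eigenvalues of this Pöschl–Teller operator are 4 and 1. The same bound therefore leaves only $\tilde B=e^{4T}\operatorname{sech}^2r$. By case 3, $K(t,t)\to e^{3T}$ uniformly for $0\le T\le1$.

Fix a small $\upsilon>0$, and then take $T_2$ large and $\epsilon$ small. After every record beyond $T_2$, the increment of $\log K$ is within $\upsilon$ of $3T$ for $0\le T\le1$. Maximizing $e^{-2T}K$ on this interval produces a new record with $T\ge1-2\upsilon$. Iteration gives

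$$\Big|\frac{2\Lambda_\pm}{\Gamma\epsilon^2}-3\Big|\le\frac\upsilon{1-2\upsilon}.$$

This proves (14) and completes the proof of the Theorem. ∎

## IX. Discussion

We have shown that, near onset, one structured mode and one adaptation current produce all four combinations of synchrony and irregularity in an infinite random network. In the synchronous irregular wedge, $P_\infty+R_\infty=q$. The random coupling thus fixes the total power, and the structured coupling decides how much of it is coherent. The Lyapunov exponent is proportional to the square of the incoherent share.

The four regimes meet as they do at a tetracritical point of two competing order parameters [18]. The factor $3/2$ in (28) is essential. If it were replaced by 1, as a formal calculation suggests for a rotating wave of constant power, the wedge would close. Whether a rhythm excludes chaos, as in Ref. [7], may therefore depend on its geometry. We have not analyzed that model.

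The result has three main limits. First, it concerns the neighborhood of $(g_c,\lambda_H)$, away from the sector boundaries. It does not cover the stronger couplings simulated in Ref. [12] or the switching seen there. Second, we control the amplitude and frequency of the rhythm but do not prove exact periodicity. Third, $N\to\infty$ is taken before $t\to\infty$. This order explains the negative exponent of the synchronous regular state, since a random perturbation has vanishing overlap with the neutral phase direction.

## Appendix A: Derivation of the mean-field limit

We use Theorem 5.4 of Yang [14] in the following form. Start from finitely many vectors with i.i.d. jointly Gaussian coordinates, independent of $W$. Apply finitely many polynomially bounded coordinatewise maps and multiplications by $W/\sqrt N$. Then empirical averages of polynomially bounded functions converge almost surely. In the limit, the products $Wv^{(j)}/\sqrt N$ become centered Gaussian variables, independent of the initial variables, with covariances $\mathbb E[v^{(j)}v^{(j')}]$.

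Apply this to the Euler scheme for (1) and its linearization, with step $\upsilon$. At each step replace the overlaps by their deterministic limits. The limiting neuron does not depend on $n-\lambda m$, so $\kappa=\lambda\mathbb E[m\phi]$. The tangent variables are odd in the perturbation. Their overlap therefore vanishes, and their Gaussian input is uncorrelated with, and hence independent of, the original input. This yields the discrete versions of (15) and (16).

With probability tending to one, $\|J\|$ is bounded. On a fixed time interval, Gronwall's inequality bounds the error of the Euler trajectory $\hat x$ by $O(\upsilon)+o_N(1)$ in the normalized $\ell^2$ norm. For the Euler tangent vector $\hat v$, the additional residual is

$$\|(\tanh'x-\tanh'\hat x)\hat v\|_2\lesssim\|x-\hat x\|_2^{1/2}\|\hat v\|_4.$$

The limiting fourth moment is bounded uniformly in $\upsilon$, because the tangent variable is conditionally Gaussian with bounded variance. The tangent error is thus $O(\sqrt\upsilon)+o_N(1)$.

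The discrete limits are consequently Cauchy as $\upsilon\to0$, and the limits (4) exist. The Gaussian inputs converge in law in $L^2$ of the time interval. Since the neuron and its response depend continuously on the input, (15) and (16) follow. ∎

## Appendix B: Derivation of the bulk propagator

We prove Lemma 3 through the resolvent $\mathcal G_z=\sum_{j\ge1}z^jA^j$. By (20), $A=g_cG+A_1$, where

$$A_1=g_c(\epsilon\chi qG-MQG)+O(\epsilon^2).$$

The number $z_*=D(i\omega_*)/g_c$ has modulus one and is not real. In the closed right half-plane, $|G|\le1/g_c$, with equality only at $\pm i\omega_*$. For $|z|\le1$, the roots of $D(\sigma)=g_cz$ therefore have negative real part, except for the simple root $i\omega_*$ at $z_*$ and its conjugate at $\bar z_*$. Outside fixed neighborhoods of these two points, a Neumann series shows that $\mathcal G_z$ is local for $|z|\le1+c$. This includes $z=b$.

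Near $z_*$, let $\sigma_z$ be the root near $i\omega_*$, and put $d_z=(D'/D)(\sigma_z)$. Then

$$(1-zg_cG)^{-1}=d_z^{-1}(\partial_t-\sigma_z)^{-1}+1+E_0,$$

with $E_0$ local. To solve $y=j+zAy$, set $F=j+zA_1y$. Then $y=w/d_z+(1+E_0)F$ and $\dot w=\sigma_zw+F$. Another Neumann series gives

$$F=(1+E_1)j+E_2w,\qquad E_1=O(\epsilon),\qquad E_2=zA_1/d_z+O(\epsilon^2).$$

All these kernels are local and analytic in $z$. Shrink the neighborhood so that $|\operatorname{Re}\sigma_z|$ is much smaller than their decay rate. The equation

$$\gamma_z(t)=\sigma_z+\int_0^tE_2(t,s)\exp\Big(-\int_s^t\gamma_z\Big)ds$$

is then a contraction on a ball of radius $O(\epsilon)$ about $\sigma_z$ in the supremum norm. Its solution is analytic in $z$. Put $\Phi_z(t)=\exp\int_0^t\gamma_z$ and write $w=\Phi_zu$. Then

$$\dot u(t)=\frac{[(1+E_1)j](t)}{\Phi_z(t)}-\int_0^tE_2(t,s)\frac{\Phi_z(s)}{\Phi_z(t)}\big(u(t)-u(s)\big)ds.$$

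The last term is a local $O(\epsilon)$ kernel applied to $\dot u$. Inverting it and taking $j$ to be a unit impulse at $t'$ gives

$$\mathcal G_z(t,t')=(d_z^{-1}+O(\epsilon))\frac{\Phi_z(t)}{\Phi_z(t')}+O(e^{-c(t-t')}).\tag{37}$$

Insert the expansion of $E_2$ into the equation for $\gamma_z$ and integrate, using $zg_cG(\sigma_z)=1$. This gives

$$\log\frac{\Phi_z(t)}{\Phi_z(t')}=\sigma_z^\epsilon(t-t')-\frac{M(\sigma_z)}{d_z}I(t,t')+O(\epsilon+\epsilon^2(t-t')),\tag{38}$$

where $\sigma_z^\epsilon=\sigma_z+\epsilon q(\chi-M(\sigma_z))/d_z$.

For $z=z_*e^{i\theta}$, expansion of $\log D$ gives $\sigma_z=i\omega_*+i\theta/d+O(\theta^2)$ and $\operatorname{Re}\sigma_z=-\mu\theta^2/(2d^3)+O(\theta^3)$. Also $\operatorname{Re}\sigma^\epsilon_{z_*}=0$. So $\operatorname{Re}\sigma_z^\epsilon$ has a local maximum on the unit circle, of size $O(\epsilon^2)$, at a point $z_\epsilon=z_*+O(\epsilon)$. Define $\Phi=\Phi_{z_\epsilon}$. Since $|I(t,t')|\lesssim\epsilon(t-t')$, (38) proves (23).

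Now let $z=z_\epsilon e^{i\theta}$ with $\theta$ complex, and put $l_1=t-t'$. Cauchy's estimate for the error in (38) yields

$$\log\frac{\Phi_z(t)\Phi(t')}{\Phi_z(t')\Phi(t)}=\big(iv_1\theta-v_2\theta^2+O(\theta^3)\big)l_1+O\big(|\theta|(|I(t,t')|+\epsilon+\epsilon^2l_1)\big).\tag{39}$$

Here $v_1=1/d+O(\epsilon)$ is real and $\operatorname{Re}v_2=\mu/(2d^3)+O(\epsilon)$. On a circle $|z|=e^{-y}$ with $|y|$ small, let $\vartheta$ be the angular distance to $\{z_\epsilon,\bar z_\epsilon\}$. On the whole circle we then have

$$|\mathcal G_z(t,t')|\lesssim|\Phi(t)/\Phi(t')|\exp\big[\big(-v_1y-c\vartheta^2+c'(y^2+\epsilon^2)\big)l_1\big].$$

The constant $L$ enters only through terms that vanish with $\epsilon$ and through the coefficient of $\epsilon^2l_1$.

Finally,

$$\Pi=\oint\mathcal G_{\rho z}(t,t')\,\mathcal G_{\rho/z}(s,s')\frac{dz}{2\pi iz}.$$

Move the contour to $|z|=e^{-y}$, with $y$ a small multiple of $\Delta/l$. Integration over the angle gives (24). For (25), stay on the unit circle and rescale the angle by $\sqrt l$ near $z_\epsilon$ and $\bar z_\epsilon$. By (37), (39) and dominated convergence, the first point contributes

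$$\frac{\mathcal E}{d^2}e^{-\Omega\epsilon^2l}\int e^{i\theta\Delta/d-\mu l\theta^2/(2d^3)}\frac{d\theta}{2\pi}+o(|\mathcal E|/\sqrt l).$$

The second contributes the complex conjugate. Evaluating the integral proves (25). ∎

## Appendix C: Convergence and stability of the envelope

### 1. Convergence

We first prove Lemma 7(a). The nonlinearity in (30) is Lipschitz in the supremum norm on the cone $|B|\le B(0)$, so Gronwall's inequality gives uniqueness.

Consider the solutions with initial data $(n/\pi)\operatorname{sech}(nr)$, $n>1$. They are smooth, even and exponentially decaying. By the maximum principle for $B$ and $B_r$, they stay positive and decreasing in $|r|$. Their potential lies in $[0,2]$, so they are global. Gronwall's inequality shows that they converge, as $n\to\infty$, to a solution $B^\circ$ with the stated bounds. It suffices to prove $U\to\operatorname{sech}$ uniformly in $n$.

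We compare steepness, an idea that goes back to Kolmogorov, Petrovsky, and Piskunov [19]. With $\varkappa^2=-U_{rr}(T,0)$,

$$U_T=U_{rr}+2U^3+(\varkappa^2-2)U.$$

Let $\varphi(U)=U\sqrt{1-U^2}$, which is concave on $[0,1]$. Let $a(T)>1$ solve $\dot a=-3a(a^2-1)$ with $1<a(0)<n$. On $r>0$, the function $Z=-U_r-a\varphi(U)$ satisfies

$$\begin{aligned}Z_T-Z_{rr}={}&\big[6U^2+\varkappa^2-2+a\varphi''\,(a\varphi-U_r)\big]Z\\&+\frac{a(\varkappa^2-a^2)U^3}{\sqrt{1-U^2}}+a(a^2-1)(3-2U^2)\varphi.\end{aligned}$$

The coefficient of $Z$ is bounded above. Also, $Z$ vanishes at $r=0$ and at infinity, and is nonnegative initially. Thus $Z\ge0$ as long as $\varkappa\ge a$, and integration gives $U\le\operatorname{sech}(ar)$.

At a first time with $\varkappa=a$, Taylor expansion of this inequality would give $U_{rrrr}(0)\le5a^4$. Then

$$\frac{d\varkappa^2}{dT}=-U_{rrrr}(0)+\varkappa^4+4\varkappa^2\ge-4a^2(a^2-1)>\frac{da^2}{dT},$$

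which is impossible. Hence $\varkappa\ge1$ at all times, and we can write $U=\operatorname{sech}\theta$ with $u:=\theta_r\ge1$.

Put $\Psi(U)=U-U^3/3$ and

$$\mathcal D=\int_0^\infty[\Psi(\operatorname{sech}r)-\Psi(U)]\,dr=\int_0^\infty\Psi(U)(1-1/u)\,d\theta.$$

Integrate by parts and use $\varkappa\ge1$. Then subtract the identity $\int_0^\infty U(1-U^2)(4U^2-1)\,d\theta=0$ and use $u+1/u\ge2$. This gives

$$\begin{aligned}-\dot{\mathcal D}&\ge\int_0^\infty U(1-U^2)\Big[2U^2u+\frac{2U^2-1}u\Big]d\theta\\&\ge\int_0^\infty U(1-U^2)(1-1/u)\,d\theta\ \ge\ \frac{\mathcal D}2\tanh^2\frac{\mathcal D}2.\end{aligned}$$

The last step holds because the range $\theta\le\mathcal D/2$ contributes at most $\mathcal D/2$ to $\mathcal D$. Since $\mathcal D(0)\le\pi/2$, we get $\mathcal D\to0$ uniformly in $n$. As $U\le\operatorname{sech}r$ and both functions are monotone, $U\to\operatorname{sech}r$ uniformly. The growth ratio follows by continuous dependence, because $e^T\operatorname{sech}r$ solves (30).

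### 2. Stability

For Lemma 7(b), consider the time-one map for $U$ on bounded uniformly continuous Hermitian functions with $U(0)=1$. It is continuously differentiable near $\operatorname{sech}$. If its derivative has spectral radius below one, it is a local contraction in an equivalent norm, and the claim follows.

The linearized semigroup is a compact perturbation of $e^{T(\partial_r^2-1)}$. We therefore only need to exclude eigenvalues $\sigma$ with $\operatorname{Re}\sigma\ge0$.

The imaginary part of a perturbation is odd and evolves under $\partial_r^2-1+2\operatorname{sech}^2r$. This operator has top eigenvalue 0, which is simple with the even eigenfunction $\operatorname{sech}r$. It contributes no such eigenvalue.

For the real part, put $\mathcal L=\partial_r^2-1+6\operatorname{sech}^2r$. An eigenfunction is a bounded even solution of

$$\sigma v=\mathcal Lv-v''(0)\operatorname{sech}r,\qquad v(0)=0.$$

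The bounded kernel of $\mathcal L$ is spanned by the odd function $\operatorname{sech}'$. Also, $\mathcal L(r\operatorname{sech}r)'=2\operatorname{sech}r$ and $\mathcal L\operatorname{sech}r=4\operatorname{sech}^3r$. If $\sigma=0$, then $v=\frac12v''(0)(r\operatorname{sech}r)'$, and $v(0)=0$ forces $v=0$.

If $\sigma\ne0$, then $\operatorname{Re}\sqrt{1+\sigma}>1$. Hence $v+\sigma^{-1}v''(0)\operatorname{sech}r$ and its derivative are $o(e^{-|r|})$. The smooth even function $y=(v/\operatorname{sech}')'$ therefore tends to zero at infinity. It satisfies

$$\sigma y=y''+(2\coth r-4\tanh r)y'-4y\operatorname{sech}^2r-\frac{2(y-y(0))}{\sinh^2r}.$$

At $r=0$ this reads $\sigma y=2y''-4y$. If $y\not\equiv0$, normalize $y=1$ at a point $r_1$ where $|y|$ is largest. Taking real parts there gives $\operatorname{Re}\sigma\le-4\operatorname{sech}^2r_1<0$, a contradiction. So $y\equiv0$, and $v=0$ by parity. ∎
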